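# Critical Condition Number of Adaptive SPSA with Norm-Limited Update Vector

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the elementwise update limiter that Tanaka, Azuma, and Sugie analyzed for simultaneous perturbation stochastic approximation (SPSA) can be carried over to the adaptive (Newton-type) algorithm. We consider strictly convex quadratics in $n$ variables, with exact measurements, Bernoulli perturbations, a consistent Hessian estimate, and gains such as $a/(k+A)^\alpha$ with $1/2<\alpha<1$. In this setting, the limiter alone and the Newton scaling alone each give global convergence. We first show by an example that their combination can diverge. Next, we study the critical condition number of the Hessian at which global convergence is first lost. It is infinite for $n\le2$, less than 98 for $n\ge3$, and equal to $1+(2+o(1))/\sqrt{\log n}$ as $n\to\infty$. Finally, we show that limiting the update by a scalar factor restores convergence on all of these quadratics.

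**Keywords:** simultaneous perturbation stochastic approximation, saturation, adaptive algorithm, instability

## 1 Introduction

Simultaneous perturbation stochastic approximation (SPSA) [1] minimizes a function $J$ with a gradient estimate $g_k$ formed from two measurements. Since a large update can destabilize the iteration, Baba, Azuma, and Sugie [2] proposed

$$x_{k+1}=x_k-\delta_d(a_kg_k),$$

where $a_k$ is the gain and $\delta_d$ saturates each element at level $d$. Tanaka, Azuma, and Sugie [3] proved its almost-sure convergence for Bernoulli perturbations, under boundedness and recurrence assumptions on the iterates. They also remarked, without a theorem, that the modification is applicable to other versions of SPSA, among them the adaptive version [4]. That gives

$$x_{k+1}=x_k-\delta_d(a_kP_kg_k),$$

where $P_k$ estimates the inverse Hessian.

The proof in [3] rests on the fact that all elements of $g_k$ have the same magnitude, so that saturation merely reduces the gain. This is no longer true of $P_kg_k$. One might still expect convergence on quadratics, or at least on well-conditioned ones.

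Failures of saturation are known in other settings. Elementwise saturation can destabilize a multivariable control loop by changing the direction of the input [5]. Clipping biases stochastic gradients [6], can cause divergence on a quadratic under multiplicative noise [7], and can fail under a stochastic preconditioner [8]. Closest to our Example 2 is a least-squares problem of Karimireddy et al. [9], on which stochastic sign descent is confined to a line. The optimization examples obtain failure by designing the gradient noise or the preconditioner. In our problem the measurements are exact, the randomness is the algorithm's own, and only the Hessian can be designed. We know of no earlier stability threshold for this algorithm.

In this paper, we determine how far the remark in [3] is valid for strictly convex quadratics, under the conditions (A1)–(A3) below. First, we give a divergent example in three variables. Next, we prove that two variables are always safe and that the critical condition number is

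$$1+\frac{2+o(1)}{\sqrt{\log n}}\qquad(n\to\infty).$$

Thus no fixed bound greater than one on the condition number ensures global convergence in all dimensions. Finally, we give a limiter which avoids the instability.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(H)$ for the ratio of the largest to the smallest eigenvalue of a positive definite matrix $H$. The all-ones vector is $\mathbf 1$, and $\mathbb I[\cdot]$ is an indicator. The functions $\mathrm{sgn}$, with $\mathrm{sgn}(0)=0$, and $\delta_d(y):=\mathrm{sgn}(y)\min(|y|,d)$ act on vectors elementwise. The vector $s=(s_1,\dots,s_n)^\top$ belongs to $\{-1,1\}^n$ and is uniformly distributed when it appears under $\mathbb E$ or $\mathbb P$. Logarithms are natural, and $\ell:=\log n$. The letters $c,C$ denote positive constants which may change from line to line.

## 2 Adaptive SPSA with Norm-Limited Update Vector

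This section states the algorithm and exhibits a divergent solution.

### 2.1 Algorithm

Consider the minimization of

$$J(x):=\tfrac12x^\top Hx\qquad(x\in\mathbf R^n),\tag{1}$$

where $H$ is symmetric positive definite. Placing the minimizer at the origin loses no generality. For any $c_k>0$ and $r_k\in\{-1,1\}^n$, the SPSA estimate is

$$g_k:=\frac{J(x_k+c_kr_k)-J(x_k-c_kr_k)}{2c_k}\,r_k=(r_k^\top Hx_k)\,r_k .$$

For a given $d>0$, we study

$$x_{k+1}=x_k-\delta_d(a_kP_kg_k)\tag{2}$$

under the following conditions.

**(A1)** The gains $a_k>0$ are deterministic and nonincreasing, $\sum_k a_k^2<\infty$, and $ka_k\to\infty$.

**(A2)** For some filtration $(\mathcal F_k)$, the pair $(r_k,P_k)$ is $\mathcal F_{k+1}$-measurable, and $r_k$ is uniform on $\{-1,1\}^n$ and independent of $\mathcal F_k$.

**(A3)** The sequence $(r_k,P_k)$ does not depend on $x_0$, and $P_k\to H^{-1}$ w.p.1.

Condition (A1) covers the gains with exponent $0.602$ used in [3]. Conditions (A2) and (A3) allow $P_k=H^{-1}$.

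They also allow the estimator of [4]. For (1), its per-iteration Hessian estimate is

$$\tfrac12(\tilde r_k^\top Hr_k)(\tilde r_kr_k^\top+r_k\tilde r_k^\top),$$

where $\tilde r_k$ is a second, independent Bernoulli vector. These matrices are i.i.d. with mean $H$ and do not involve $x_k$. Their running average $\bar H_k$ therefore tends to $H$ w.p.1, and one may take $P_k:=\big((\bar H_k^2)^{1/2}+I/(k+1)\big)^{-1}$.

### 2.2 Convergent and Divergent Solutions

**Example 1** Let $J(y):=\frac12\big((y_1-2y_2-2y_3)^2+y_2^2+y_3^2\big)$. Then

$$H=\begin{bmatrix}1&-2&-2\\-2&5&4\\-2&4&5\end{bmatrix},\qquad H^{-1}=\begin{bmatrix}9&2&2\\2&1&0\\2&0&1\end{bmatrix}.\tag{3}$$

The eigenvalues are $1$ and $5\pm2\sqrt6$, so $\kappa(H)=49+20\sqrt6<98$.

If the limiter is removed from (2), or if $P_k$ is replaced by $I$, then $x_k\to0$ w.p.1 from every $x_0$ (Theorem 2). The saturated Newton method with the exact gradient and Hessian also converges, since it is the decoupled recursion $x_{k+1}=x_k-\delta_d(a_kx_k)$. □

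The outcome changes when the limiter, the Newton scaling, and the perturbation are all present.

**Example 2** Apply (2) to (3) with $P_k=H^{-1}$, any gains $a_k\ge1/(k+1)$, and $x_0=15d\,\mathbf 1$.

Every element of $H^{-1}s$ has the sign of $s_1$ and magnitude at least 1. The number $s^\top H\mathbf 1=-3s_1+7s_2+7s_3$ has magnitude at least 3, and it has the sign of $s_1$ exactly when $s_1=s_2=s_3$. Hence, if $x_k=T_kd\,\mathbf 1$ with $T_k\ge(k+1)/3$, all elements saturate and

$$x_{k+1}=\begin{cases}x_k+d\,\mathbf 1&\text{with probability }3/4,\\ x_k-d\,\mathbf 1&\text{with probability }1/4.\end{cases}$$

For the random walk $T_k$ with these transitions, $(4/5)^{(3T_k-k-1)/2}$ is a supermartingale, because $\frac34\cdot\frac45+\frac14\cdot\frac{25}{16}<1$. So the walk ever falls below $(k+1)/3$ with probability at most $(4/5)^{22}<0.01$. Consequently, $x_k/k\to(d/2)\mathbf 1$ with probability greater than $0.99$. □

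This example might suggest that divergence requires a large condition number. The next section shows that it does not.

## 3 Critical Condition Number

We call $H$ *convergent* if (2) gives $x_k\to0$ w.p.1 for every $x_0$. We call $H$ *divergent* if there are $u\ne0$ and $\mu>0$ such that, for $x_0=tu$,

$$\lim_{t\to\infty}\mathbb P\Big(\lim_{k\to\infty}x_k/k=d\mu u\Big)=1 .$$

**Theorem 1** *Consider (1) and (2) with any $d>0$, under (A1)–(A3).*

*(a) If $n\le2$, every $H$ is convergent.*

*(b) If $n\ge3$, there is a divergent $H$ with $\kappa(H)<98$.*

*(c) For each $\varepsilon\in(0,1)$ there is an $n_0$, depending only on $\varepsilon$, such that for $n\ge n_0$:*

- *every $H$ with $\kappa(H)\le1+(2-\varepsilon)/\sqrt{\log n}$ is convergent;*
- *some $H$ with $\kappa(H)\le1+(2+\varepsilon)/\sqrt{\log n}$ is divergent.*

*The divergent matrices in (b) and (c) do not depend on $d$, the gains, or the Hessian estimator, and all positive definite matrices sufficiently close to them are divergent.*

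The *critical condition number* is the infimum of $\kappa(H)$ over the matrices which are not convergent. By (c), it equals $1+(2+o(1))/\sqrt{\log n}$.

**Proof:** We derive the theorem from four facts.

**(i)** Suppose that $(s^\top Hu)H^{-1}s$ has no zero element for any $s$, and that

$$\mathbb E\,\mathrm{sgn}\big((s^\top Hu)H^{-1}s\big)=-\mu u\quad\text{with }\mu>0.\tag{4}$$

Then $H$ is divergent.

**(ii)** Let $m\ge5$ be a power of 5, let $b$ be even with $\sqrt m<b<m$, and let $B\ge3$ be odd with $Bm\le n$. If

$$p:=2^{-(m-1)}\binom{m-1}{(m-1+b)/2}>\frac1{\sqrt{B-1}},\tag{5}$$

then the hypothesis of (i) holds for some $u$ and some $H$ with $\kappa(H)\le(b+\sqrt m)/(b-\sqrt m)$.

**(iii)** Fix $\tau\in(0,1/4)$ and let $n$ be sufficiently large in terms of $\tau$. If $D$ is symmetric and $\|D\|\le(1-2\tau)/\sqrt\ell$, then for every unit vector $w$ and every $\theta>0$,

$$\mathbb E\min_{\|Q-I-D\|\le n^{-2}}w^\top\delta_\theta\big((w^\top s)Qs\big)\ \ge\ \tfrac14\min(\theta,1).\tag{6}$$

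**(iv)** If $n=2$, then $a_kx_k\to0$ w.p.1.

*Derivation of (a).* For $n=1$, the limiter is the one in Theorem 2. For $n=2$, fact (iv) and (A3) show that the limiter is eventually inactive w.p.1, so Theorem 2 applies with $d=\infty$.

*Derivation of (b).* Extend (3) by an identity block, and let $u:=(1,1,1,0,\dots,0)^\top$. The computation in Example 2 gives the first three elements of (4) with $\mu=1/2$. The other elements vanish because $s_i$ is independent of $s^\top Hu$ for $i>3$.

*Derivation of the divergence in (c).* Fix $\gamma\in(0,1)$ with $2/\gamma<2+\varepsilon$. Let $m$ be the power of 5 in $[\ell^2,5\ell^2)$, let $b$ be the largest even integer not exceeding $\gamma\sqrt{m\ell}$, and let $B$ be the largest odd integer not exceeding $n/m$. Since $b/m\to0$, Stirling's formula gives

$$\log p=-(1+o(1))\frac{b^2}{2m}+O(\log m)=-\Big(\frac{\gamma^2}2+o(1)\Big)\ell .$$

The right side of (5) is $n^{-1/2+o(1)}$, so (5) holds for large $n$. The resulting condition number is at most $1+(2/\gamma+o(1))/\sqrt\ell$.

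The hypothesis of (i) depends on $H$ only through finitely many strict signs, and it does not involve $d$, $a_k$, or $P_k$. This proves the last sentence of the theorem.

*Derivation of the convergence in (c).* Put $\tau:=\varepsilon/4$. We can write $H^{-1}=\lambda(I+D)$ with $\lambda>0$ and

$$\|D\|=\frac{\kappa(H)-1}{\kappa(H)+1}\le\frac{1-2\tau}{\sqrt\ell}.$$

Define

$$W_k(x,s):=\max_{\|Q-I-D\|\le n^{-2}}J\big(x-\delta_d(a_k\lambda(s^\top Hx)Qs)\big).$$

By (A3), w.p.1 we have $J(x_{k+1})\le W_k(x_k,r_k)$ for all large $k$.

The update inside $W_k$ has norm at most $C\min(a_k\lambda\|Hx\|,d)$, with $C$ independent of $x$ and $k$. For $x\ne0$, expand $J$ and apply (6) with $w=Hx/\|Hx\|$ and $\theta=d/(a_k\lambda\|Hx\|)$. This yields

$$\mathbb E\,W_k(x,s)\le J(x)-\big(\tfrac14-Ca_k\big)\|Hx\|\min(a_k\lambda\|Hx\|,d),$$

which also holds at $x=0$. Lemma 3 in Appendix A now gives $x_k\to0$ w.p.1.

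It remains to prove the four facts. Fact (iii) is proved in Appendix B, and the others are proved here.

**Proof of (i).** By continuity there are $\eta,\beta>0$ with the following property. Whenever $\|y-u\|\le\eta$ and $\|Q-H^{-1}\|\le\eta$, each element of $(s^\top Hy)Qs$ has magnitude at least $\beta$ and the same sign as at $(y,Q)=(u,H^{-1})$.

The vectors $\zeta_k:=-\mathrm{sgn}((r_k^\top Hu)H^{-1}r_k)$ are i.i.d. with mean $\mu u$. So w.p.1 there is a finite $K$, not depending on $x_0$, such that for all $k\ge K$,

$$\|P_k-H^{-1}\|\le\eta,\qquad \mu\beta ka_k\ge1,\qquad\Big\|\sum_{j<k}\zeta_j-k\mu u\Big\|\le\eta\mu k .$$

Let $x_0=tu$ with $t\ge2Kd\sqrt n/\eta$. We claim that $x_{k+1}=x_k+d\zeta_k$ for every $k\ge K$. Suppose this holds at times $K,\dots,k-1$. Each of the first $K$ increments differs from $d\zeta_j$ by at most $2d\sqrt n$, so

$$\|x_k-(t+d\mu k)u\|\le2Kd\sqrt n+d\eta\mu k\le\eta(t+d\mu k).$$

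Hence $a_kP_kg_k$ has sign vector $-\zeta_k$, and its elements have magnitude at least $a_kd\mu k\beta\ge d$. The claim follows by induction.

Thus $x_k/k\to d\mu u$ almost surely on the event $\{K\le\eta t/(2d\sqrt n)\}$, whose probability tends to one as $t\to\infty$.

**Proof of (ii).** Let $\chi$ be the quadratic character of the field with $m$ elements, and let $M_{ij}:=\chi(i-j)$. This is Paley's matrix [10]. It is symmetric, has zero diagonal and $\pm1$ elsewhere, and satisfies $M\mathbf 1=0$ and $M^2=mI-\mathbf 1\mathbf 1^\top$.

Put $N:=Bm$, and let $u\in\mathbf R^n$ have ones in its first $N$ positions and zeros elsewhere. Define

$$H^{-1}:=bI+\begin{bmatrix}I_B\otimes M&0\\0&0\end{bmatrix}-\frac1Nuu^\top.\tag{7}$$

Then $H^{-1}u=(b-1)u$, and the eigenvalues on $u^\perp$ lie in $[b-\sqrt m,b+\sqrt m]$. This gives positive definiteness and the bound on $\kappa(H)$.

The sum $\Sigma:=u^\top s$ is odd, and $s^\top Hu=\Sigma/(b-1)$. For $i>N$ we have $(H^{-1}s)_i=bs_i$, so the $i$-th element on the left of (4) is zero. For $i\le N$ we have

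$$(H^{-1}s)_i=U_i-\Sigma/N,$$

where $U_i$ is $bs_i$ plus a signed sum of the other $m-1$ elements of $s$ in the block of $i$. Thus $U_i$ is even and $\mathbb P(U_i=0)=p$. Since $0<|\Sigma/N|\le1$,

$$\mathrm{sgn}\,(H^{-1}s)_i=\begin{cases}\mathrm{sgn}(U_i)&\text{if }U_i\ne0,\\-\mathrm{sgn}(\Sigma)&\text{if }U_i=0.\end{cases}$$

In particular, no element vanishes. The $i$-th element on the left of (4) is $-\mu$, where

$$\mu:=p-\mathbb E\big(\mathrm{sgn}(\Sigma)\,\mathrm{sgn}(U_i)\big).\tag{8}$$

This number is the same for all $i\le N$, because (7) is invariant under translations of the field and permutations of the blocks.

Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ is the sum over the block of $i$. Then $\Sigma_1$ is odd, while $\Sigma_2$ is even, symmetric, and independent of that block. Each value of $\Sigma_2$ has probability at most $(N-m)^{-1/2}$. Given the block, the conditional mean of $\mathrm{sgn}(\Sigma)$ therefore has magnitude

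$$\mathbb P\big(|\Sigma_2|<|\Sigma_1|\ \big|\ \Sigma_1\big)\le|\Sigma_1|/\sqrt{N-m}.$$

Since $U_i$ depends only on the block and $\mathbb E|\Sigma_1|\le\sqrt m$, we obtain $\mu\ge p-(B-1)^{-1/2}>0$.

**Proof of (iv).** Round the corners of $[-1,1]^2$ by circular arcs of radius $1/2$, and let $V$ be the square of the norm with this unit ball. Then $\nabla V$ is Lipschitz and $y_i\,\partial_iV(y)\ge0$. Moreover, $\partial_iV(y)=0$ when $|y_i|\le\|y\|_\infty/2$.

Up to sign, the perturbation is $s^+=(1,1)^\top$ or $s^-=(1,-1)^\top$, and $s^+s^{+\top}+s^-s^{-\top}=2I$. For arbitrary matrices $Q^\pm$ within distance $\eta$ of $H^{-1}$, put $h^\pm:=a_k(s^{\pm\top}Hy)Q^\pm s^\pm$. If $\eta$ is small enough in terms of $H$, then

$$\|h^++h^--2a_ky\|_\infty\le a_k\|y\|_\infty .$$

So $h_i^++h_i^-$ has the sign of $y_i$ whenever $|y_i|>\|y\|_\infty/2$. As $\delta_d$ is odd and nondecreasing, it follows that $\nabla V(y)^\top(\delta_d(h^+)+\delta_d(h^-))\ge0$. Therefore

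$$\mathbb E\max_{\|Q-H^{-1}\|\le\eta}V\big(y-\delta_d(a_k(s^\top Hy)Qs)\big)\le V(y)+C.$$

Fix $K$. For $k\ge K$, let $V_k:=V(x_k)\,\mathbb I[\|P_j-H^{-1}\|\le\eta\text{ for }K\le j<k]$. Then $V_K$ is bounded and $\mathbb E(V_{k+1}|\mathcal F_k)\le V_k+C$. By (A1),

$$\mathbb E(a_{k+1}^2V_{k+1}|\mathcal F_k)\le a_k^2V_k+Ca_k^2,$$

so $a_k^2V_k$ converges w.p.1 by the Robbins–Siegmund theorem (Appendix A). Its expectation is $O(ka_k^2)$, which tends to zero because $a_k^2$ is monotone and summable. By Fatou's lemma the limit is zero. Taking the union over $K$ and using (A3) proves (iv). □

**Example 3** Take $m=5$, $b=4$, and $B=259$ in (7). Then $p=1/16>1/\sqrt{258}$. So for every $n\ge1295$ there is a divergent $H$ with $\kappa(H)\le(4+\sqrt5)/(4-\sqrt5)<3.6$. □

Equation (8) explains the constant 2. The restoring drift of a saturated element is only $n^{-1/2+o(1)}$. An element of $H^{-1}s$ can nearly vanish with probability about $\exp(-2/(\kappa-1)^2)$, and far from the minimizer such an element still produces a full step. The rank-one term in (7) directs all these steps outward. The two effects balance at $\kappa-1\approx2/\sqrt{\log n}$.

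## 4 Application to the Design of the Limiter

A classical remedy for saturation in multivariable control is to scale the whole input vector [5]. Accordingly, let

$$\hat\delta_d(y):=\frac{y}{\max(1,\|y\|_\infty/d)}\qquad(0<d\le\infty).$$

This obeys the same elementwise limit as $\delta_d$. It also equals $\delta_d$ on multiples of Bernoulli vectors, so both limiters extend the algorithm of [2,3]. The following elementary result shows that this second extension has no restriction on the condition number.

**Theorem 2** *Consider (1) with any $n$ and $H$, and let $0<d\le\infty$. Assume (A1)–(A3). If $x_k$ is $\mathcal F_k$-measurable and, w.p.1,*

$$x_{k+1}=x_k-\hat\delta_d(a_kP_kg_k)\quad\text{for all sufficiently large }k,$$

*then $x_k\to0$ w.p.1. The same holds with $P_k$ replaced by $I$.*

**Proof:** Put $q:=Hx$ and $z:=s^\top q$, and let $\|Q-H^{-1}\|\le\eta$. For small $\eta$, the number $\|Qs\|_\infty$ lies between two positive constants. We have $\hat\delta_d(a_kzQs)=\omega Qs$ with

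$$\omega:=\mathrm{sgn}(z)\min\big(a_k|z|,\ d/\|Qs\|_\infty\big).$$

For $V(x):=\|Hx\|^2$, this gives

$$V(x-\omega Qs)\le V(x)-2|\omega z|+C\eta|\omega|\|q\|+C\omega^2 .$$

Here $|\omega|\le C\min(a_k\|q\|,d)$. With probability at least $2^{-n}$ we have $|z|=\|q\|_1\ge\|q\|$, and then $|\omega z|\ge c\|q\|\min(a_k\|q\|,d)$ for every admissible $Q$.

So, for small $\eta$ and large $k$, the function $W_k(x,s):=\max_QV(x-\omega Qs)$ satisfies the hypotheses of Lemma 3. For $P_k=I$, use $V=J$ and $J(x-\omega s)\le J(x)-|\omega z|+C\omega^2$. □

## 5 Conclusion

For strictly convex quadratics under (A1)–(A3), adding the elementwise limiter to adaptive SPSA can destroy global convergence exactly when $n\ge3$. The critical condition number is $1+(2+o(1))/\sqrt{\log n}$, whereas a limiter that preserves the direction converges for every condition number. These results do not contradict the theorem of [3], which concerns the non-adaptive algorithm. We have not determined the exact critical value for a fixed $n\ge3$, or its asymptotics for gains of order $1/k$.

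## Appendix A: A Convergence Lemma

The Robbins–Siegmund theorem [11] implies the following. Suppose that $X_k,Y_k,Z_k$ are nonnegative and adapted, $\mathbb E(X_{k+1}|\mathcal F_k)\le X_k-Y_k+Z_k$, and $\sum_kZ_k<\infty$ w.p.1. Then $X_k$ converges and $\sum_kY_k<\infty$ w.p.1.

**Lemma 3** *Assume (A1) and (A2), and let $x_k$ be $\mathcal F_k$-measurable. Let $V$ be a positive definite quadratic form, and let $W_k\ge0$ be Borel functions such that, for all $x$ and all large $k$,*

$$\mathbb E\,W_k(x,s)\le V(x)-c\|x\|\min(a_k\|x\|,1).$$

*If w.p.1 $V(x_{k+1})\le W_k(x_k,r_k)$ for all large $k$, then $x_k\to0$ w.p.1.*

**Proof:** Fix a large $K$, and let $\iota_k:=\mathbb I[V(x_{j+1})\le W_j(x_j,r_j)\text{ for }K\le j<k]$. For $k\ge K$,

$$\mathbb E(\iota_{k+1}V(x_{k+1})|\mathcal F_k)\le\iota_kV(x_k)-c\,\iota_k\|x_k\|\min(a_k\|x_k\|,1).$$

Almost surely on the event that all $\iota_k$ equal one, $V(x_k)$ converges and $\sum_k\|x_k\|\min(a_k\|x_k\|,1)<\infty$. Since $\sum_ka_k=\infty$, the limit is zero. The union of these events over $K$ has probability one. □

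## Appendix B: Proof of Fact (iii)

The difficulty is partial saturation, where the effective saturation level depends on $s$ through $w^\top s$. A union bound over the levels would lose a factor $\sqrt{\log n}$, and with it the sharp constant. We instead resample a few elements of $s$. This barely changes the error term, but it removes most of the information about the level.

The bounding of such a selection bias by mutual information follows Russo and Zou [12]. We write $\mathcal H$ for Shannon entropy.

### B.1 Two Tools

The first tool is Erdős's Littlewood–Offord bound [13]. If at least $j$ coefficients of a sum of independent uniform signs have magnitude at least $h$, then the sum lies in a given open interval of length $2h$ with probability at most

$$2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}.\tag{9}$$

The second is a form of Marton's transportation inequality [14]. We include the short proof for the cube.

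**Lemma 4** *Let $X$ be a random sign vector, let $Y$ be a uniform one of the same length, and let $\mathcal K$ be the relative entropy of the law of $X$ with respect to that of $Y$. Suppose that $\alpha_j\ge0$ and*

$$|f(y)-f(y')|\le\sum_{j:\,y_j\ne y'_j}\big(\alpha_j(y)+\alpha_j(y')\big)$$

*for all sign vectors $y,y'$. Then*

$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le\sqrt{2\mathcal K}\,\Big(\sqrt{\mathbb E\|\alpha(X)\|^2}+\sqrt{\mathbb E\|\alpha(Y)\|^2}\Big).$$

**Proof:** Let $m_j:=\mathbb E(X_j|X_{<j})$. The chain rule and Pinsker's inequality give $\sum_j\mathbb Em_j^2\le2\mathcal K$.

Construct $Y$ from $X$ by flipping each element with $X_j=\mathrm{sgn}(m_j)$ with probability $|m_j|/(1+|m_j|)$, using independent auxiliary randomness. Given $(X_{<j},Y_{<j})$, the sign $Y_j$ is uniform and a flip has probability $|m_j|/2$. Hence $Y$ is uniform, and $Y_{>j}$ is independent of $(X_{\le j},Y_{\le j})$. It follows that

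$$\mathbb P(X_j\ne Y_j|X)\le|m_j|,\qquad\mathbb P(X_j\ne Y_j|Y)\le\mathbb E\big(|m_j|\,\big|\,Y_{\le j}\big).$$

Take expectations in the assumed bound on $|f(X)-f(Y)|$, and apply the Cauchy–Schwarz and Jensen inequalities. □

### B.2 Proof of (6)

From now on, constants depend only on $\tau$, and $o(1)$ is uniform in $D$, $w$, and $\theta$. Put

$$\sigma:=(1-2\tau)/\sqrt\ell,\qquad z:=w^\top s,\qquad\xi:=Ds,\qquad\psi_v(y):=\delta_v(y)/\min(v,1).$$

Each row of $D$ has norm at most $\sigma$. Thus $z$ and $\xi_i/\sigma$ have bounded moments of every fixed order, and their fourth moments are at most 3. Directly from the definition,

$$\min(|y|,1)\le|\psi_v(y)|\le\max(|y|,1),\qquad\psi_\theta(zy)=\psi_\theta(z)\,\psi_{\theta/|z|}(y)\quad(z\ne0).\tag{10}$$

We must show that $\mathbb E\min_Q\sum_iw_i\psi_\theta(z(Qs)_i)\ge1/4$.

**Step 1: Removing the elements close to a sign change.** Let $v(t)$ be the point of $[\tau,2]$ nearest to $\theta/|t|$, with $v(0):=2$. For $v\in[\tau,2]$ and $u\in\mathbf R^n$, define

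$$\varphi_v(y):=\frac{\min(1+y,v)}{\min(1,v)}-1,\qquad G_u(v,s):=\sum_iu_is_i\varphi_v(s_i\xi_i),$$

$$\Phi_u(t,s):=\psi_\theta(t)\,G_u(v(t),s).$$

The function $\varphi_v$ is concave and vanishes at zero. It has the supergradient $\varphi_v'(y):=\mathbb I[1+y<v]/\min(1,v)\le1/\tau$.

Let $z\ne0$. If $|\xi_i|\le1-\tau$, then $1+s_i\xi_i\in[\tau,2]$, and so

$$\psi_{\theta/|z|}(s_i+\xi_i)=s_i+s_i\varphi_{v(z)}(s_i\xi_i).\tag{11}$$

Replacing $s_i+\xi_i$ by $(Qs)_i$ changes the left side by at most $Cn^{-3/2}$, since every $\psi_v$ has slope at most $2/\tau$ on $|y|\ge\tau/2$.

If $|\xi_i|>1-\tau$, both $\psi_{\theta/|z|}((Qs)_i)$ and the right side of (11) have magnitude at most $C(1+|\xi_i|)$. By Hoeffding's inequality, this case has probability at most $2n^{-\beta}$, where

$$\beta:=\frac12\Big(\frac{1-\tau}{1-2\tau}\Big)^2>\frac12 .$$

Fix $\beta'\in(1/2,\beta)$. Hölder's inequality and $\|w\|_1\le\sqrt n$ give

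$$\sum_i|w_i|\,\mathbb E\big((1+|z|)(1+|\xi_i|)\,\mathbb I[|\xi_i|>1-\tau]\big)\le Cn^{1/2-\beta'}=o(1).$$

The event $z=0$ contributes nothing, so by (10),

$$\mathbb E\min_Q\sum_iw_i\psi_\theta(z(Qs)_i)\ge\mathbb E\big(z\psi_\theta(z)\big)+\mathbb E\,\Phi_w(z,s)-o(1).$$

Also $z\psi_\theta(z)\ge|z|-1/4$. From $\mathbb Ez^2=1$ and $\mathbb Ez^4\le3$ we get $\mathbb E|z|\ge1/\sqrt3$, so the first term exceeds $0.3$. It therefore suffices to prove

$$\mathbb E\,\Phi_w(z,s)=o(1).\tag{12}$$

**Step 2: Sensitivity to changes of signs.** Define vectors $b^\pm(v,s)$ and $\alpha(v,s)$ by

$$b_i^\pm:=u_i\,\varphi_v'(s_i\xi_i)\,\mathbb I[\pm u_is_i>0],\qquad\alpha_j:=\frac3\tau|u_j\xi_j|+2|(Db^+)_j|+2|(Db^-)_j|.$$

We claim that, for any sign vectors $s,s'$,

$$|G_u(v,s)-G_u(v,s')|\le\sum_{j:\,s_j\ne s_j'}\big(\alpha_j(v,s)+\alpha_j(v,s')\big).\tag{13}$$

Let $\xi':=Ds'$. The function $y\mapsto u_is_i\varphi_v(s_iy)$ is convex when $u_is_i<0$ and concave when $u_is_i>0$. So if $s_i=s_i'$, the $i$-th term of $G_u(v,s)-G_u(v,s')$ is at most

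$$\big(b_i^-(v,s)+b_i^+(v,s')\big)(\xi_i-\xi_i').$$

If $s_i\ne s_i'$, the term exceeds this expression by at most $3|u_i|(|\xi_i|+|\xi_i'|)/\tau$. Summed over all $i$, the displayed expressions equal $(Db^-(v,s)+Db^+(v,s'))^\top(s-s')$. This proves one side of (13), and exchanging $s$ and $s'$ proves the other.

Next, let $\Lambda$ contain each index independently with probability $\rho\in(0,1]$, independently of $s$. A subscript set denotes the restriction of a vector to that set. For $A_\Lambda(s):=\sup_{v\in[\tau,2]}\|\alpha(v,s)_\Lambda\|$, we claim that

$$\mathbb E\,A_\Lambda(s)^4\le C\sqrt\rho\,\sigma^4\|u\|^4.\tag{14}$$

For the first term of $\alpha$, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big(\sum_{j\in\Lambda}u_j^2\xi_j^2\Big)^2\le\|u\|^2\,\mathbb E\sum_{j\in\Lambda}u_j^2\xi_j^4\le3\rho\sigma^4\|u\|^4.$$

For either of the other terms, fix $s$. Then $\min(1,v)\,b^\pm(v,s)=u_{F(v)}$, where the index sets $F(v)$ increase with $v$. Divide $[0,\|u\|^2]$ into $L:=\lceil\rho^{-1/2}\rceil$ equal intervals. For each interval containing a value $\|u_{F(v)}\|^2$, choose one such $u_{F(v)}$ as a representative.

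Since the sets are nested, every $u_{F(v)}$ is within $\|u\|/\sqrt L$ of a representative. Averaging over $\Lambda$ gives

$$\mathbb E_\Lambda\sup_v\|(Du_{F(v)})_\Lambda\|^2\le2\sigma^2\|u\|^2(1/L+L\rho)\le6\sqrt\rho\,\sigma^2\|u\|^2 .$$

Together with $\|Du_{F(v)}\|\le\sigma\|u\|$, this proves (14).

**Step 3: Resampling.** Set $\rho:=\ell^{-4}$. Let $Z$ be any function of $s$ with $|Z|\le|z|$, so that $\mathbb E\psi_\theta(Z)^4\le4$. Let $s'$ be obtained from $s$ by replacing the elements in $\Lambda$ with fresh uniform signs. Each of $s$ and $s'$ is uniform and independent of $\Lambda$.

Condition on $(\Lambda,s_{\Lambda^c},Z)$, and apply Lemma 4 and (13) to $\Phi_u(Z,\cdot)$ as a function of the elements in $\Lambda$. The average relative entropy is the conditional mutual information of $Z$ and $s_\Lambda$ given $(\Lambda,s_{\Lambda^c})$, which is at most $\mathcal H(Z)$. The Cauchy–Schwarz inequality and (14) give

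$$\begin{aligned}|\mathbb E\Phi_u(Z,s)-\mathbb E\Phi_u(Z,s')|&\le2\sqrt{2\mathcal H(Z)}\,\big(\mathbb E\psi_\theta(Z)^4\big)^{1/4}\big(\mathbb EA_\Lambda(s)^4\big)^{1/4}\\&\le C\sigma\|u\|\sqrt{\mathcal H(Z)/\ell}.\end{aligned}$$

Now condition only on $Z$, and apply Lemma 4 to the whole vector $s'$. The average relative entropy is the mutual information of $Z$ and $s'$. By data processing, it is at most

$$\Gamma(Z):=\mathcal H(Z)-\mathcal H(Z\,|\,\Lambda,s_{\Lambda^c}).$$

For fixed $t$, the function $\Phi_u(t,\cdot)$ is odd, so its mean under the uniform law is zero. Using the case $\rho=1$ of (14), we obtain $|\mathbb E\Phi_u(Z,s')|\le C\sigma\|u\|\sqrt{\Gamma(Z)}$. Altogether,

$$|\mathbb E\Phi_u(Z,s)|\le C\sigma\|u\|\Big(\sqrt{\mathcal H(Z)/\ell}+\sqrt{\Gamma(Z)}\Big).\tag{15}$$

**Step 4: Choice of $Z$.** Put $\theta_1:=\min(\theta,1)$. We have $|\psi_\theta|\le\theta/\theta_1$, and the functions $\psi_\theta$ and $v(\cdot)$ have Lipschitz constants $1/\theta_1$ and $4/\theta$. Also, $|\varphi_v(y)|$ and the Lipschitz constant of $\varphi_v(y)$ in $v\in[\tau,2]$ are at most $C(1+|y|)$.

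Hence $t\mapsto\psi_\theta(t)\varphi_{v(t)}(y)$ has Lipschitz constant at most $C(1+|y|)/\theta_1$. It is constant on $t\ge\theta/\tau$ and on $t\le-\theta/\tau$. So if $Z$ is obtained by rounding either $z$ or $\delta_{\theta/\tau}(z)$ toward zero to a multiple of $h\theta_1$, then

$$\mathbb E|\Phi_u(z,s)-\Phi_u(Z,s)|\le Ch\|u\|_1.\tag{16}$$

Relabel the coordinates so that $|w_1|\ge\dots\ge|w_n|$. Let $N$ now be the largest index with $w_N^2\ge1/(N\ell^2)$. It exists because $\sum_{i\le n}1/(i\ell^2)\le2/\ell<1$. Write $w=w'+w''$, where $w'$ keeps the first $N$ elements. Then $\|w''\|^2\le2/\ell$ and $\Phi_w=\Phi_{w'}+\Phi_{w''}$.

*The part $w''$.* Round $\delta_{\theta/\tau}(z)$ with $h=1/n$. Since $|z|\le\sqrt n$, the result takes at most $Cn^{3/2}$ values, so $\Gamma(Z)\le\mathcal H(Z)\le C\ell$. By (15) and (16),

$$|\mathbb E\Phi_{w''}(z,s)|\le C\sigma+Cn^{-1/2}=o(1).$$

*The part $w'$.* Take $h:=1/(\ell\sqrt N)\le|w_N|$. The error in (16) is then at most $C/\ell$. We show that $Z$ can be chosen with

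$$\mathcal H(Z)\le C\ell,\qquad\Gamma(Z)\le C\log\ell.\tag{17}$$

If $\theta<\ell^{-2}$, round $\delta_{\theta/\tau}(z)$. Then $Z$ takes at most $C/h$ values, and at most two of them occur outside the event $|z|<\theta/\tau$. By (9), that event has probability at most $C(1+\theta/h)/\sqrt N\le C(N^{-1/2}+\ell^{-1})$. Hence

$$\Gamma(Z)\le\mathcal H(Z)\le\log3+C(N^{-1/2}+\ell^{-1})\log(C\ell\sqrt N)\le C\log\ell .$$

If $\theta\ge\ell^{-2}$, round $z$ itself. The integer $Z/(h\theta_1)$ has mean absolute value at most $1/(h\theta_1)$. Comparison with a two-sided geometric law gives

$$\mathcal H(Z)\le\log\frac1{h\theta_1}+C\le\tfrac12\log N+3\log\ell+C.$$

Let $R:=|\Lambda\cap\{1,\dots,N\}|$. Each rounding cell lies in an open interval of length $2h$. So by (9), given $(\Lambda,s_{\Lambda^c})$, every value of $Z$ has probability at most $(R+1)^{-1/2}$. Since $R$ is binomial, $\mathbb E(R+1)^{-1}\le1/(\rho N)$, and Jensen's inequality yields

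$$\mathcal H(Z\,|\,\Lambda,s_{\Lambda^c})\ge\tfrac12\mathbb E\log(R+1)\ge\tfrac12\log(\rho N)=\tfrac12\log N-2\log\ell .$$

Thus (17) holds in both cases. From (15)–(17),

$$|\mathbb E\Phi_{w'}(z,s)|\le C\sigma\sqrt{\log\ell}+C/\ell=o(1).$$

This proves (12), and hence (6). □

## References

[1] J.C. Spall: Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, *IEEE Transactions on Automatic Control*, 37(3), pp. 332–341, 1992.

[2] I. Baba, S. Azuma, and T. Sugie: Controller design for optimizing fuel consumption of hybrid electric vehicles: A model-free approach based on simultaneous perturbation stochastic approximation, *Transactions of the Society of Instrument and Control Engineers*, 49(9), pp. 887–894, 2013.

[3] Y. Tanaka, S. Azuma, and T. Sugie: Simultaneous perturbation stochastic approximation with norm-limited update vector, *Asian Journal of Control*, 17(6), 2015.

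[4] J.C. Spall: Adaptive stochastic approximation by the simultaneous perturbation method, *IEEE Transactions on Automatic Control*, 45(10), pp. 1839–1853, 2000.

[5] P.J. Campo and M. Morari: Robust control of processes subject to saturation nonlinearities, *Computers & Chemical Engineering*, 14, pp. 343–358, 1990.

[6] A. Koloskova, H. Hendrikx, and S.U. Stich: Revisiting gradient clipping: Stochastic bias and tight convergence guarantees, *International Conference on Machine Learning*, 2023.

[7] A. Nekrasova, M. Sidorov, S. Chezhegov, A. Gasnikov, M. Preobrazhenskaia, I. Preobrazhensky, and E. Gorbunov: Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails, arXiv:2610.28107, 2026.

[8] Y. Fang, J. Demmel, and J. Lavaei: Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise, arXiv:2602.13413, 2026.

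[9] S.P. Karimireddy, Q. Rebjock, S.U. Stich, and M. Jaggi: Error feedback fixes SignSGD and other gradient compression schemes, *International Conference on Machine Learning*, 2019.

[10] R.E.A.C. Paley: On orthogonal matrices, *Journal of Mathematics and Physics*, 12, pp. 311–320, 1933.

[11] H. Robbins and D. Siegmund: A convergence theorem for non negative almost supermartingales and some applications, *Optimizing Methods in Statistics*, Academic Press, pp. 233–257, 1971.

[12] D. Russo and J. Zou: Controlling bias in adaptive data analysis using information theory, *International Conference on Artificial Intelligence and Statistics*, 2016.

[13] P. Erdős: On a lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society*, 51, pp. 898–902, 1945.

[14] K. Marton: A measure concentration inequality for contracting Markov chains, *Geometric and Functional Analysis*, 6(3), pp. 556–571, 1996.
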